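# Beyond Test Martingales: A Square-Root Law for the False Alarms of the Conformal Shiryaev–Roberts E-Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Shiryaev–Roberts (SR) procedure raises an alarm when the evidence for a distribution change, summed over all possible change points, reaches a threshold $c$. When the evidence comes from a test martingale, the false alarm frequency is at most $1/c$. Conformal e-variables supply evidence without a model for the data, but their products do not form a martingale. Vovk (2020) left open what validity the SR procedure retains in this case. This paper shows that the nominal frequency $1/c$ is guaranteed for every conformal e-predictor if and only if $c\le 2$, and that the worst-case frequency lies between $1/(4\sqrt c+2)$ and $1/(2\sqrt c-1)$. The upper bound holds at every sample size, has exponential tails, and remains valid up to a constant factor when the threshold is chosen after seeing the data. The loss of validity is then traced to algorithmic instability. Over predictors with replace-one stability $\beta$, the worst-case frequency has exact order $1/c+\min\{(\beta/c)^{1/3},c^{-1/2}\}$, and asymptotically stable predictors retain the nominal frequency. We also prove finite-sample guarantees for the previously studied conformal e-procedures, answering a second question of Vovk.

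**Index Terms**—Change detection, Shiryaev–Roberts procedure, conformal e-variables, algorithmic stability, post-hoc validity

## I. Introduction

### A. Motivation

*Sequential change detection* monitors a data stream and raises an alarm when its distribution appears to have changed. Applications include industrial quality control and deciding when to retrain a deployed predictor. The *Shiryaev–Roberts* (SR) procedure [1], [2] is a standard tool for this task. With known pre-change and post-change distributions, it minimizes the delay in detecting a distant change when monitoring restarts after every false alarm [3]. Its threshold $c$ also has a direct meaning: without a change, there is at most one alarm per $c$ observations in the long run.

In machine learning, the pre-change distribution is rarely known. *Conformal e-prediction* [4] replaces the likelihood ratio of each observation by a *conformal e-variable*, which measures how unusual the observation is among those seen so far. Any learning algorithm that treats its data symmetrically can be used, and the e-variable has mean at most one under exchangeability alone. It is natural to feed these e-variables to the SR procedure.

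The classical guarantee does not cover this use. It requires each factor to have mean at most one given the *past*, whereas a conformal e-variable has this property given the *later* e-variables. Vovk [5] therefore introduced time-reversed alarm rules and proved their asymptotic validity. For the SR procedure itself, he wrote [5, Sec. 2]:

> "It is not clear what properties of validity the Shiryaev–Roberts procedure would retain if applied to $S_n$,"

where $S_n$ is the product of the first $n$ conformal e-variables. He also asked for non-asymptotic validity results [5, Sec. 5].

This paper answers both questions. The SR procedure always retains a guarantee, but at the scale $\sqrt c$ in place of $c$. For instance, with $c=10^4$, a simple conformal e-predictor applied to i.i.d. coin flips triggers at least one false alarm per $402$ observations in the long run. No conformal e-predictor triggers more than one per $199$.

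### B. Related Work

*1) Change Detection with Martingales and E-detectors:* The SR and CUSUM [6] procedures were extended to composite pre-change models through e-detectors [7], whose universality for average run length control is studied in [8]. Conformal test martingales [9] bet against independent randomized conformal p-variables, and thus inherit the classical guarantees. Their optimal use for change detection is studied in [10]. These methods rest on validity under optional stopping, which products of conformal e-variables lack.

*2) Conformal E-variables and E-testing:* Conformal e-variables are developed in [4], [11]. The closest work is [5], which identified their backward martingale property and bounded forward alarms by the alarms of a procedure run backward in time. We use both ideas. Its later version [12] establishes asymptotic validity for the conformal CUSUM e-procedure. To the best of our knowledge, the false alarm frequency of the SR e-procedure has not been determined before.

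*3) Stability and Leave-One-Out Estimation:* Leave-one-out estimates are accurate for stable algorithms [13], [14], [15]. Our Lemma 4 adapts the second-moment calculation in these works. Conversely, rules based on the parity of the labels are a textbook case in which leave-one-out estimation fails [16, Ch. 11]. Our counterexamples also use parity.

*4) Post-hoc Validity:* References [17], [18] assess a data-dependent significance level through the expected ratio between the error and the reported level. Reference [19] proves such a guarantee for conformal selection from a *level-uniform* bound, that is, a pathwise bound by a random variable that does not depend on the level. We use this criterion for the alarm threshold, and we use level-uniform bounds to handle data-dependent thresholds and truncation levels.

### C. Main Contributions

We establish the following results.

- **Finite-sample square-root law:** For every conformal e-predictor, the expected number of false alarms in $N$ steps is at most $N/(2\sqrt c-1)$, with exponential tails (Theorem 2). The same method gives finite-sample guarantees at frequency $1/c$ for the procedures of [5], [12] (Proposition 1).

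- **Matching counterexamples:** A single predictor for binary data has false alarm frequency at least $1/(4\sqrt c+2)$ under a suitable i.i.d. law. Furthermore, the nominal guarantee fails for every $c>2$ (Theorem 3).

- **Post-hoc thresholds:** The square-root law holds, with no logarithmic penalty, when the threshold depends on the entire data sequence (Theorem 4).

- **Sharp dependence on stability:** We determine the worst-case frequency up to universal constants for every threshold $c$ and stability level $\beta$ (Theorems 5 and 6). The nominal order $1/c$ is guaranteed exactly when $\beta=O(c^{-2})$.

Sec. II states the problem, and Sec. III recalls the known guarantees. Sec. IV treats arbitrary predictors, and Sec. V treats stable ones. Sec. VI concludes, and the appendices contain the proofs.

## II. Problem Formulation

### A. Data and Conformal E-variables

Observations $Z_1,Z_2,\ldots$ take values in a measurable space $\mathcal Z$. We study the case with no change, in which they are exchangeable or i.i.d., so that every alarm is false.

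A *conformal e-predictor* is a sequence of measurable functions $f_n:\mathcal Z^{n-1}\times\mathcal Z\to[0,\infty)$, each symmetric in its first $n-1$ arguments, such that

$$
\frac1n\sum_{i=1}^n f_n(z_{-i};z_i)\le 1\qquad\text{for all } z_1,\ldots,z_n. \tag{1}
$$

Here $z_{-i}$ denotes $(z_1,\ldots,z_n)$ with $z_i$ removed. The associated *conformal e-variables* are

$$
E_n=f_n(Z_1,\ldots,Z_{n-1};Z_n). \tag{2}
$$

Reference [5] requires equality in (1). All our counterexamples satisfy equality, so the results hold under either convention.

A basic example is the *score-ratio* e-variable [4], [11]. For a fixed score $S:\mathcal Z\to(0,\infty)$, it is

$$
E_n=\frac{S(Z_n)}{\frac1n\sum_{i=1}^nS(Z_i)}. \tag{3}
$$

Definition (2) also allows the score to be learned from the observations.

### B. Alarm Rule and False Alarm Frequency

For an interval of integers $[a,b]$, define the SR statistic

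$$
W(a,b)=\sum_{i=a}^b E_iE_{i+1}\cdots E_b. \tag{4}
$$

Given a threshold $c>1$, the *conformal SR e-procedure* sets $\sigma_0=0$ and raises alarms at the times

$$
\sigma_k=\min\{n>\sigma_{k-1}:W(\sigma_{k-1}+1,n)\ge c\},\qquad k\ge1, \tag{5}
$$

with $\min\varnothing=\infty$. We call $[\sigma_{k-1}+1,\sigma_k]$ the $k$th *cycle*. The number of alarms up to time $N$ is

$$
A_N(c)=\max\{k:\sigma_k\le N\}.
$$

Our goal is to determine how large the *false alarm frequency* $A_N(c)/N$ can be.

## III. Preliminaries: Conformal E-Testing

### A. Backward Validity and Significant Intervals

The first lemma is the backward property observed in [5].

**Lemma 1 (Backward validity).** *If $Z_1,\ldots,Z_N$ are exchangeable, then*

$$
\mathbb E[E_n\mid E_{n+1},\ldots,E_N]\le1,\qquad n=1,\ldots,N. \tag{6}
$$

*Consequently, $\mathbb E[W(a,b)]\le b-a+1$ for every fixed $[a,b]\subseteq[1,N]$.*

Call an interval $[a,b]$ *$c$-significant* if $W(a,b)\ge c$. The second lemma is the usual optimality of greedy interval scheduling.

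**Lemma 2 (Interval packing).** *$A_N(c)$ equals the largest number of pairwise disjoint $c$-significant intervals in $[1,N]$. In particular, it is non-increasing in $c$.*

*Proof:* Both lemmas are proved in Appendix A.

### B. Known Guarantees

Three other procedures are obtained by replacing $W(a,b)$ in (5) with, respectively,

$$
\sum_{j=a}^bE_a\cdots E_j,\qquad E_a\cdots E_b,\qquad \max_{a\le i\le b}E_i\cdots E_b. \tag{7}
$$

These are the *Roberts–Shiryaev* and *MUSUC* procedures of [5], and the *CUSUM e-procedure* of [12]. The first sums over the end of the product, whereas the SR statistic (4) sums over its start, which is the putative change point.

**Theorem 1 ([5, Propositions 1 and 2]: Asymptotic validity of the reversed rules).** *Assume that the observations are i.i.d. Let $A'_N$ be the number of alarms raised up to time $N$ by the Roberts–Shiryaev or the MUSUC procedure. Then $\mathbb P(A'_N/N>1/c+\varepsilon)\to0$ for every $\varepsilon>0$.*

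## IV. The Square-Root Law

### A. Finite-Sample Guarantee

Define the *effective threshold*

$$
L(c)=\sum_{j=1}^\infty\min\Big\{1,\frac{c}{j(j+1)}\Big\}=\min_{k\in\{1,2,\ldots\}}\Big\{k-1+\frac ck\Big\}. \tag{8}
$$

The two expressions agree because the series is at most $k-1+c/k$ for every $k$, with equality for the smallest $k$ such that $k(k+1)\ge c$. The function $L$ is continuous and strictly increasing, and $L(c)=c$ for $c\le2$. The arithmetic–geometric mean inequality and the choice $k=\lceil\sqrt c\,\rceil$ give

$$
2\sqrt c-1\le L(c)\le2\sqrt c. \tag{9}
$$

**Theorem 2 (Finite-sample validity).** *Assume that (i) $Z_1,\ldots,Z_N$ are exchangeable, and (ii) $E_1,\ldots,E_N$ are produced by a conformal e-predictor. Then, for all $c>1$ and $s\ge1$,*

$$
\mathbb E\big[s^{A_N(c)}\big]\le\Big(1+\frac{s-1}{L(c)}\Big)^N. \tag{10}
$$

*In particular,*

$$
\mathbb E\Big[\frac{A_N(c)}N\Big]\le\frac1{L(c)}\le\frac1{2\sqrt c-1}, \tag{11}
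$$

*and, for every $x>1$,*

$$
\mathbb P\Big(\frac{A_N(c)}N\ge\frac{x}{L(c)}\Big)\le\exp\Big(-\frac{N}{L(c)}(x\log x-x+1)\Big). \tag{12}
$$

*If the entire sequence is exchangeable, then $\limsup_N A_N(c)/N\le1/L(c)$ almost surely.*

*Proof:* See Appendix B.

The right-hand side of (10) is the generating function of the binomial distribution with parameters $N$ and $1/L(c)$.

The proof uses only property (6), and $L(c)$ is the best constant that this property allows. To see this, let $k\le c$ attain the minimum in (8), and generate the variables backward from time $N$. Draw $E_n=c/k$ with probability $k/c$, and $E_n=0$ otherwise, until the first nonzero value. Then set the next $k-1$ variables to one, and repeat. Property (6) holds. Each round has mean length $L(c)$ and contains a $c$-significant interval, so the renewal theorem gives $\mathbb E[A_N(c)]/N\to1/L(c)$.

The method also yields a finite-sample version of Theorem 1.

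**Proposition 1 (Finite-sample validity of the earlier procedures).** *Under the assumptions of Theorem 2, the alarm count $A'_N$ of each of the three procedures in (7) satisfies*

$$
\mathbb E\big[s^{A'_N}\big]\le\Big(1+\frac{s-1}{c}\Big)^N,\qquad s\ge1.
$$

*Hence the expectation, tail and almost sure bounds of Theorem 2 hold for $A'_N$ with $c$ in place of $L(c)$.*

*Proof:* See Appendix B.

### B. Matching Counterexamples

The backward construction above remembers when it last drew a nonzero value. A conformal e-predictor cannot do so, since it sees neither later observations nor the order of earlier ones. It can, however, recover part of this information from a parity.

For binary observations, write $K_n=Z_1+\cdots+Z_n$, and define the *parity predictor* by

$$
E_n=\frac{n\,\mathbb 1\{K_{n-1}\text{ is even}\}}{|\{i\le n:Z_i=Z_n\}|}, \tag{13}
$$

except that $E_n=1$ when $Z_1=\cdots=Z_n$. In a non-constant sample, this rule divides a total weight $n$ equally among the ones if $K_n$ is odd, and among the zeros if $K_n$ is even. It therefore satisfies (1) with equality.

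**Theorem 3 (Failure of the nominal guarantee).**

*(a) Let $c>1$, and let the observations be i.i.d. Bernoulli with parameter $1/(1+\sqrt c)$. With the parity predictor, almost surely,*

$$
\liminf_{N\to\infty}\frac{A_N(c)}N\ge\frac1{4\sqrt c+2}. \tag{14}
$$

*(b) For every $c>2$, there are a conformal e-predictor and an i.i.d. law on a finite set such that $\liminf_N A_N(c)/N>1/c$ almost surely.*

*Proof:* See Appendix C.

Theorems 2 and 3 show that the nominal frequency $1/c$ is guaranteed for all predictors if and only if $c\le2$. To guarantee a frequency of at most $1/\gamma$ for all predictors, with $\gamma>2$, it is sufficient to take $c=(\gamma+1)^2/4$ and necessary to take $c\ge(\gamma-2)^2/16$. Table I evaluates the two bounds.

**Table I.** Long-run number of observations per false alarm.

| Nominal value $c$ | Every predictor: at least | Parity example: at most |
|---:|---:|---:|
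| $10^2$ | 19 | 42 |
| $10^4$ | 199 | 402 |
| $10^6$ | 1999 | 4002 |

### C. Post-Hoc Thresholds

An analyst reviewing a recorded stream may choose the threshold afterward, for example to match the number of alarms that can be investigated. The next result covers any such choice, using the expected-ratio criterion of [17]–[19].

**Theorem 4 (Post-hoc validity).** *Under the assumptions of Theorem 2, let $\hat c>1$ be any random threshold, and report the level $\hat\alpha=9/L(\hat c)$. Then*

$$
\mathbb E\Big[\frac{A_N(\hat c)/N}{\hat\alpha}\Big]\le1. \tag{15}
$$

*If $\hat c\le c_{\max}$ for a constant $c_{\max}$, then, for every $x>1$ and with $r(x)=e^{1-1/x}/x<1$,*

$$
\mathbb P\Big(\frac{A_N(\hat c)}N>\frac{x}{L(\hat c)}\Big)\le\frac{r(x)^{N/L(c_{\max})}}{1-r(x)}. \tag{16}
$$

*Proof:* See Appendix D.

When $c_{\max}=o(N^2)$, the bound (16) tends to zero for every $x>1$, so the post-hoc choice is asymptotically free. By Lemma 2, Theorem 4 also covers any collection of disjoint $\hat c$-significant intervals selected in hindsight.

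## V. Stable Conformal E-Predictors

The parity predictor can change completely when one earlier observation is replaced. This section shows that such sensitivity is necessary for a long-run excess of false alarms, and quantifies its effect.

Let the observations be i.i.d. For $n\ge2$, let $E'_n$ be obtained from (2) by replacing $Z_1$ with an independent copy. Define the *replace-one stability*

$$
\beta_n=\mathbb E|E_n-E'_n|,\qquad\beta_1=0. \tag{17}
$$

This is a form of hypothesis stability [15]. It always satisfies $\beta_n\le2$.

### A. Validity Under Stability

**Theorem 5 (Stability guarantee).** *Assume that (i) the observations are i.i.d., and (ii) the e-variables are produced by a conformal e-predictor. Let $\eta_N=N^{-1}\sum_{n=1}^N(2\beta_n+1/n)$. Then, for all $c>1$ and $N\ge1$,*

$$
\mathbb E\Big[\frac{A_N(c)}N\Big]\le\frac1c+\frac52\Big(\frac{\eta_N}{c}\Big)^{1/3} \tag{18}
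$$

*and*

$$
\mathbb E\Big[\Big(\frac{A_N(c)}N-\frac1c\Big)_+\Big]\le\frac52\Big(\frac{\eta_N}{c}\Big)^{1/3}+\frac1{2\sqrt N}. \tag{19}
$$

*Proof:* See Appendix E.

By (19), the conclusion of Theorem 1 extends to the SR e-procedure whenever $\beta_n\to0$, at any rate. Score-ratio e-variables are stable under every distribution, without moment assumptions.

**Corollary 1 (Score-ratio e-variables).** *For i.i.d. observations and any fixed score $S$, the e-variables (3) satisfy*

$$
\mathbb E\Big[\frac{A_N(c)}N\Big]\le\frac1c+6\Big(\frac{1+\log N}{cN}\Big)^{1/3}.
$$

*Proof:* For $n\ge2$, both $E_n$ and $E'_n$ are at most $G=nS(Z_n)/\sum_{i=2}^nS(Z_i)$. By symmetry, $\mathbb E[G]=n/(n-1)$ and $\mathbb E[E_n]=\mathbb E[E'_n]=1$. Hence $\beta_n\le2\,\mathbb E[G-E_n]=2/(n-1)$. It follows that $\eta_N\le9(1+\log N)/N$, and (18) gives the claim. ∎

### B. The Worst Case at Every Stability Level

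Let $\rho(c,\beta)$ be the supremum of $\limsup_N\mathbb E[A_N(c)]/N$ over all observation spaces, i.i.d. laws and conformal e-predictors with $\limsup_n\beta_n\le\beta$.

**Theorem 6 (Sharp dependence on stability).** *For all $c>1$ and $\beta\ge0$,*

$$
\frac{\Psi(c,\beta)}{18}\le\rho(c,\beta)\le4\,\Psi(c,\beta),
\qquad
\Psi(c,\beta)=\frac1c+\min\Big\{\Big(\frac\beta c\Big)^{1/3},\frac1{\sqrt c}\Big\}. \tag{20}
$$

*Proof:* See Appendix F.

There are thus three regimes:

- For $\beta\le c^{-2}$, the worst-case frequency has the nominal order $1/c$.
- For $c^{-2}\le\beta\le c^{-1/2}$, it has order $(\beta/c)^{1/3}$.
- For $\beta\ge c^{-1/2}$, it has order $c^{-1/2}$, as for arbitrary predictors.

## VI. Conclusion

The conformal SR e-procedure has worst-case false alarm frequency of order $c^{-1/2}$. This guarantee holds in finite samples and for thresholds chosen post hoc. The nominal frequency $1/c$ is recovered for asymptotically stable predictors, and (20) describes the transition between the two cases.

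We have not determined the leading constant of the square-root law over conformal e-predictors. Our bounds place it between $1/4$ and $1/2$, and the value $1/2$ is exact for the larger class of sequences satisfying (6). Closing this gap, and comparing the detection delays of correctly calibrated e-procedures, are directions for future work.

## Appendix

### A. Proofs of Lemmas 1 and 2

**Lemma 1.** Let $H$ be a non-negative measurable function of $E_{n+1},\ldots,E_N$. By the symmetry of the predictor, $H$ is invariant under permutations of $Z_1,\ldots,Z_n$. Exchangeability and (1) give

$$
\mathbb E[E_nH]=\mathbb E\Big[\frac1n\sum_{i=1}^nf_n(Z_{-i};Z_i)\,H\Big]\le\mathbb E[H],
$$

where $Z_{-i}$ is formed from the first $n$ observations. This proves (6). Applying it for $n=i,i+1,\ldots,b$ in turn gives $\mathbb E[E_i\cdots E_b]\le1$. Summing over $i$ proves the second claim. ∎

**Lemma 2.** The completed cycles are disjoint and $c$-significant. Conversely, let $[a_1,b_1],\ldots,[a_k,b_k]$ be disjoint $c$-significant intervals in $[1,N]$, listed from left to right, and set $b_0=0$. If $\sigma_{j-1}\le b_{j-1}$, then $\sigma_{j-1}<a_j$, and so

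$$
W(\sigma_{j-1}+1,b_j)\ge W(a_j,b_j)\ge c.
$$

Hence $\sigma_j\le b_j$. By induction, $\sigma_k\le N$. ∎

### B. Proofs of Theorem 2 and Proposition 1

We construct a process that runs backward in time and marks at least one point of every significant interval. A concave potential then bounds the number of marks.

**Step 1: A bound for backward counters.**

**Lemma 3.** *Let $E_1,\ldots,E_N\ge0$ satisfy (6). Let $L>0$, and let $\varphi:[0,\infty)\to[0,L]$ be concave and non-decreasing, with $\varphi(x)=L$ for $x\ge1$. Let $T:[0,\infty)\to[0,\infty)$ be measurable and satisfy*

$$
\varphi(T(x))\le1+\varphi(x)\mathbb 1\{x<1\}\qquad\text{for all }x\ge0. \tag{21}
$$

*Set $X_{N+1}=1$ and $X_n=T(X_{n+1})E_n$ for $n=N,\ldots,1$. Call $n\le N$ marked if $X_n\ge1$. Then the number $B$ of marked times satisfies $\mathbb E[s^B]\le(1+(s-1)/L)^N$ for all $s\ge1$.*

*Proof:* Write $\theta=(s-1)/L$, $I_n=\mathbb 1\{X_n\ge1\}$ and $\psi(x)=\varphi(x)\mathbb 1\{x<1\}$. Checking the cases $I_n=0$ and $I_n=1$ gives

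$$
s^{I_n}\big(1+\theta\psi(X_n)\big)=1+\theta\varphi(X_n).
$$

The variable $X_{n+1}$ is measurable with respect to $\mathcal G_{n+1}=\sigma(E_{n+1},\ldots,E_N)$. Jensen's inequality, (6) and (21) give

$$
\mathbb E[\varphi(X_n)\mid\mathcal G_{n+1}]\le\varphi(T(X_{n+1}))\le1+\psi(X_{n+1}).
$$

Therefore,

$$
\mathbb E\big[s^{I_n}(1+\theta\psi(X_n))\mid\mathcal G_{n+1}\big]\le(1+\theta)\big(1+\theta\psi(X_{n+1})\big).
$$

Multiply by $s^{I_{n+1}+\cdots+I_N}$, take expectations, and iterate over $n$. Since $\psi(X_{N+1})=0$ and $\psi(X_1)\ge0$, we obtain $\mathbb E[s^B]\le(1+\theta)^N$. ∎

**Step 2: Every significant interval contains a mark.** Choose

$$
T(x)=\begin{cases}\max\{1/c,\ x/(1-x)\},&x<1,\\ 1/c,&x\ge1.\end{cases} \tag{22}
$$

Suppose that $[a,b]\subseteq[1,N]$ contains no marked time. For $a\le i\le b+1$, define

$$
\Pi_i=E_i\cdots E_b,\qquad D_i=c-\sum_{j=i}^b\Pi_j,
$$

so that $\Pi_{b+1}=1$ and $D_{b+1}=c$. We show by downward induction that

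$$
D_i>0\qquad\text{and}\qquad T(X_i)\ge\Pi_i/D_i. \tag{23}
$$

For $i=b+1$, this follows from $T\ge1/c$. If (23) holds at $i+1$, then

$$
1>X_i=T(X_{i+1})E_i\ge\Pi_i/D_{i+1}.
$$

Thus $D_i=D_{i+1}-\Pi_i>0$. Since $x/(1-x)$ is increasing on $[0,1)$, we also have

$$
T(X_i)\ge\frac{X_i}{1-X_i}\ge\frac{\Pi_i}{D_{i+1}-\Pi_i}=\frac{\Pi_i}{D_i}.
$$

This proves (23). At $i=a$, it gives $W(a,b)=c-D_a<c$. Every completed cycle therefore contains a mark, and $A_N(c)\le B$.

**Step 3: The potential.** Let $h(u)=j(j+1)$ for $u\in(\frac1{j+1},\frac1j]$ and $j\ge1$, and let $h(u)=0$ for $u>1$. Define

$$
\varphi(x)=\int_0^x\min\{c,h(u)\}\,du.
$$

The integrand is non-negative and non-increasing, so $\varphi$ is non-decreasing and concave. By (8), $\varphi(x)=L(c)$ for $x\ge1$. Moreover, $\varphi(1/c)\le1$. To verify (21) for the map (22), it remains to show that

$$
\int_x^{x/(1-x)}h(u)\,du\le1,\qquad 0<x<1. \tag{24}
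$$

If $x>1/2$, the integral is at most $\int_{1/2}^1h(u)\,du=1$. Otherwise, $x\in(\frac1{j+1},\frac1j]$ for some $j\ge2$. Then $x/(1-x)\in(\frac1j,\frac1{j-1}]$, and the integral equals

$$
j(j+1)\Big(\frac1j-x\Big)+j(j-1)\Big(\frac{x}{1-x}-\frac1j\Big).
$$

This expression is convex in $x$ and equals one at both $x=1/(j+1)$ and $x=1/j$. Hence (24) holds.

**Step 4: Conclusion of Theorem 2.** Lemma 3 and Steps 2–3 give (10). Both sides of (10) equal one at $s=1$, and comparing their right derivatives there gives (11). Markov's inequality with $s=x$, together with $1+u\le e^u$, gives (12). For each $x>1$, the bound (12) is summable in $N$. The almost sure claim follows from the Borel–Cantelli lemma. ∎

**Step 5: Proof of Proposition 1.** Apply Lemma 3 with

$$
L=c,\qquad\varphi(x)=c\min\{x,1\},\qquad T(x)=1/c+x\mathbb 1\{x<1\}.
$$

Condition (21) is immediate. The resulting process is the backward SR recursion used in [5]. If $[a,b]$ contains no mark, downward induction on $i\in[a,b]$ gives $cX_i\ge\sum_{j=i}^bE_i\cdots E_j$. In particular, $\sum_{j=a}^bE_a\cdots E_j<c$.

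Every completed cycle of each procedure in (7) contains a subinterval for which this sum is at least $c$. Hence $A'_N\le B$, and the remaining claims follow as in Step 4. ∎

### C. Proof of Theorem 3

**Step 1: Counting runs of zeros.** Let the observations be i.i.d. Bernoulli with parameter $p\in(0,1)$, and put $q=1-p$. Let $t_1<t_2<\cdots$ be the times of the ones, with $t_0=0$. Fix an integer $d\ge1$. For each $j\ge0$ with $t_{2j+1}-t_{2j}\ge d$, define

$$
\mathcal I_j=[t_{2j+1}-d+1,\ t_{2j+1}].
$$

These intervals are disjoint. On $\mathcal I_j$, the observations are $d-1$ zeros followed by a one, and $K_{n-1}=2j$ throughout.

The gaps between successive ones are i.i.d., and each is at least $d$ with probability $q^{d-1}$. By the strong law of large numbers, the number of intervals $\mathcal I_j\subseteq[1,N]$, divided by $N$, converges almost surely to $pq^{d-1}/2$. Hence, if almost surely all but finitely many of these intervals are $c$-significant, Lemma 2 gives

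$$
\liminf_{N\to\infty}\frac{A_N(c)}N\ge\frac{pq^{d-1}}2\qquad\text{almost surely.} \tag{25}
$$

**Step 2: Part (a).** Almost surely, $K_n/n\to p$. For the predictor (13), as $j\to\infty$, the first $d-1$ e-variables on $\mathcal I_j$ therefore tend to $1/q$, and the last tends to $1/p$. The SR statistic of $\mathcal I_j$ tends to

$$
\frac1p\sum_{i=0}^{d-1}q^{-i}=\frac{q}{p^2}\big(q^{-d}-1\big).
$$

Let $d$ be the smallest positive integer with $q^{-d}>1+cp^2/q$. This limit then strictly exceeds $c$, so (25) applies. By the minimality of $d$, we have $q^{d-1}\ge(1+cp^2/q)^{-1}$, and thus

$$
\frac{pq^{d-1}}2\ge\frac1{2(1/p+cp/q)}.
$$

For $p=1/(1+\sqrt c)$, we have $1/p=1+\sqrt c$ and $cp/q=\sqrt c$. This proves (14).

**Step 3: Part (b).** Fix $c>2$ and a rational number $\pi$ with $0<\pi<\min\{2/c,\,1-2/c\}$. Then

$$
(1-\pi)\Big(\frac1c+\frac\pi2\Big)=\frac1c+\frac\pi2\Big(1-\frac2c-\pi\Big)>\frac1c.
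$$

We can therefore choose a rational $\pi'>0$ slightly below $1/c-\pi/2$ such that

$$
\pi+2\pi'<\frac2c,\qquad(1-\pi)(\pi+\pi')>\frac1c. \tag{26}
$$

Let $m$ be a common denominator of $\pi$ and $\pi'$. Since $\pi+\pi'<1$, the cyclic group $\mathbb Z_m$ has disjoint subsets $\mathcal H$ and $\mathcal H'$ of sizes $\pi m$ and $\pi'm$. Let the observations be i.i.d. uniform on $\mathbb Z_m$. The sums $Y_n=Z_1+\cdots+Z_n$, computed in $\mathbb Z_m$, are then also i.i.d. uniform.

Put $w(y)=\mathbb 1\{y\in\mathcal H\}+2\cdot\mathbb 1\{y\in\mathcal H'\}$. Define

$$
E_n=\frac{w(Y_n-Z_n)}{\frac1n\sum_{i=1}^nw(Y_n-Z_i)}
$$

if $Y_n\notin\mathcal H$ and the denominator is positive, and $E_n=1$ otherwise. Since $Y_n$ is symmetric in the observations, this is a conformal e-predictor satisfying (1) with equality.

For each of the $m$ values of $y$, the average $\frac1n\sum_iw(y-Z_i)$ converges almost surely to $\pi+2\pi'\in(0,2/c)$. Thus, for all large $n$ with $Y_n\notin\mathcal H$, we have $E_n\ge c\,w(Y_{n-1})/2$. Two cases give significant intervals:

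- If $Y_{n-1}\in\mathcal H'$, then $W(n,n)=E_n\ge c$.
- If $Y_{n-1}\in\mathcal H$, then $E_{n-1}=1$ and $W(n-1,n)=2E_n\ge c$.

These intervals are disjoint, because $Y\notin\mathcal H$ at every right endpoint and $Y\in\mathcal H$ at every other point used. By the strong law, applied separately to even and odd $n$, their frequency is $(1-\pi)(\pi+\pi')$. Lemma 2 and (26) complete the proof. ∎

### D. Proof of Theorem 4

Let $Q=L(\hat c)A_N(\hat c)/N$, and fix $x>1$. For $j=1,\ldots,N$, define the deterministic threshold $c_j>1$ by $L(c_j)=xN/j$.

Suppose that $Q>x$ and $A_N(\hat c)=j$. Then $j\ge1$ and $L(\hat c)>xN/j$, so $\hat c>c_j$. By Lemma 2, $A_N(c_j)\ge j$. This gives the level-uniform inclusion

$$
\{Q>x\}\subseteq\bigcup_{j=1}^N\{A_N(c_j)\ge j\}, \tag{27}
$$

whose right-hand side does not involve $\hat c$. Since $N/L(c_j)=j/x$, inequality (12) gives

$$
\mathbb P(A_N(c_j)\ge j)\le r(x)^j. \tag{28}
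$$

If $\hat c\le c_{\max}$, only indices $j>N/L(c_{\max})$ are needed in (27). Summing (28) over them proves (16).

To prove (15), we improve the term $j=1$. By Markov's inequality and Lemma 1,

$$
\mathbb P(A_N(c_1)\ge1)\le\sum_{n=1}^N\mathbb P(W(1,n)\ge c_1)\le\frac{N^2}{c_1}\le\frac4{x^2},
$$

where the last step uses $xN=L(c_1)\le2\sqrt{c_1}$. The function $r$ is decreasing on $(1,\infty)$, with $r(4)<0.53$ and $r(x)\le e/x$. For $x\ge4$, it follows that

$$
\mathbb P(Q>x)\le\frac4{x^2}+\frac{r(x)^2}{1-r(x)}\le\frac{20}{x^2}.
$$

Hence $\mathbb E[Q]\le4+\int_4^\infty20x^{-2}\,dx=9$, which is (15). ∎

### E. Proof of Theorem 5

Let $P$ be the law of one observation, and let $\mathcal F_n=\sigma(Z_1,\ldots,Z_n)$. Stability controls the forward drift of the SR statistic, while Lemma 1 controls its size.

**Step 1: A level-uniform bound on forward means.**

**Lemma 4.** *For each $n$, there is a random variable $\Lambda_n\ge0$ with $\mathbb E[\Lambda_n^2]\le2\beta_n+1/n$ such that, simultaneously for all $M>0$,*

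$$
\int\min\{f_n(Z_1,\ldots,Z_{n-1};z),M\}\,P(dz)\le1+\sqrt M\,\Lambda_n. \tag{29}
$$

*Proof:* For $u\ge0$, define

$$
g_i(u)=\mathbb 1\{f_n(Z_{-i};Z_i)>u\},\qquad R(u)=\int\mathbb 1\{f_n(Z_{-n};z)>u\}\,P(dz),
$$

and

$$
\Delta(u)=R(u)-\frac1n\sum_{i=1}^ng_i(u),\qquad\Lambda_n^2=\int_0^\infty\Delta(u)^2\,du.
$$

The left-hand side of (29) equals

$$
\int_0^MR(u)\,du=\frac1n\sum_{i=1}^n\min\{f_n(Z_{-i};Z_i),M\}+\int_0^M\Delta(u)\,du.
$$

Condition (1) and the Cauchy–Schwarz inequality give (29).

To bound $\mathbb E[\Lambda_n^2]$, fix $u$ and omit it from the notation. Write

$$
\mu=\mathbb P(E_n>u),\qquad\kappa=\mathbb E[R^2],\qquad\tau=\mathbb E\big|\mathbb 1\{E_n>u\}-\mathbb 1\{E'_n>u\}\big|,
$$

with $\tau=0$ when $n=1$. We claim that

$$
\mathbb E[\Delta^2]\le\frac\mu n+2\tau. \tag{30}
$$

Note that $\mathbb E[g_i^2]=\mu$ and $\mathbb E[Rg_n]=\kappa$. This proves (30) for $n=1$.

For $n\ge2$, let $\mathbf Z$ consist of $n-2$ independent draws from $P$, and let $a,b,z$ be three further independent draws. Set $g(a;z)=\mathbb 1\{f_n(\mathbf Z,a;z)>u\}$. By symmetry,

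$$
\mathbb E[g(b;z)g(b;a)]=\kappa,\qquad\mathbb E\big[(g(b;z)-g(a;z))_+\big]=\tau/2.
$$

For $i\ne n$, replacing $g(a;z)$ with $g(b;z)$ gives

$$
\mathbb E[Rg_i]=\mathbb E[g(a;z)g(b;a)]\ge\kappa-\tau/2.
$$

For $i\ne j$, replacing the first argument of each factor with $z$ gives

$$
\mathbb E[g_ig_j]=\mathbb E[g(b;a)g(a;b)]\le\mathbb E[g(z;a)g(z;b)]+\tau=\kappa+\tau.
$$

Expanding the square, we obtain

$$
\begin{aligned}
\mathbb E[\Delta^2]&\le\kappa-2\Big(\frac\kappa n+\frac{n-1}n\Big(\kappa-\frac\tau2\Big)\Big)+\frac\mu n+\frac{n-1}n(\kappa+\tau)\\
&=\frac{\mu-\kappa}n+\frac{2(n-1)}n\tau,
\end{aligned}
$$

which proves (30). Finally, $\int_0^\infty\mu\,du=\mathbb E[E_n]\le1$ and $\int_0^\infty\tau\,du=\beta_n$. Integrating (30) over $u$ completes the proof. ∎

**Step 2: An auxiliary procedure with periodic restarts.** Fix an integer $\ell\ge1$, and divide time into consecutive blocks of length $\ell$. Set $V_0=0$ and

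$$
U_n=(1+V_{n-1})E_n,\qquad J_n=\mathbb 1\{U_n\ge c\}.
$$

Let $V_n=0$ if $J_n=1$ or if $\ell$ divides $n$, and let $V_n=U_n$ otherwise.

Consider a completed cycle $[a,b]$ of the original procedure that lies within one block. If $J_n=0$ for all $a\le n<b$, there is no restart at these times, and so $U_b\ge W(a,b)\ge c$. Every such cycle thus contains a time with $J_n=1$. Every other cycle contains a multiple of $\ell$. Since cycles are disjoint,

$$
A_N(c)\le\frac N\ell+\sum_{n=1}^NJ_n. \tag{31}
$$

If $n$ starts a block, then $V_{n-1}=0$. Otherwise, $V_{n-1}\le W(a,n-1)$, where $a$ starts the block containing $n$. In both cases, Lemma 1 gives

$$
\mathbb E[1+V_{n-1}]\le\ell. \tag{32}
$$

**Step 3: Forward drift.** Because (29) holds for all levels simultaneously, we may use the data-dependent level $M=c/(1+V_{n-1})$. This yields

$$
\mathbb E\big[\min\{U_n,c\}\mid\mathcal F_{n-1}\big]\le1+V_{n-1}+\sqrt{c(1+V_{n-1})}\,\Lambda_n.
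$$

Let $\xi_n=\min\{U_n,c\}-\mathbb E[\min\{U_n,c\}\mid\mathcal F_{n-1}]$. Since $cJ_n+V_n\le\min\{U_n,c\}$, we have

$$
cJ_n+V_n-V_{n-1}\le1+\sqrt{c(1+V_{n-1})}\,\Lambda_n+\xi_n.
$$

Summing over $n$ and using (31) gives

$$
\frac{A_N(c)}N-\frac1c\le\frac1\ell+\frac1{N\sqrt c}\sum_{n=1}^N\sqrt{1+V_{n-1}}\,\Lambda_n+\frac1{cN}\sum_{n=1}^N\xi_n. \tag{33}
$$

By the Cauchy–Schwarz inequality, (32) and Lemma 4, the second term on the right has mean at most $\sqrt{\ell\eta_N/c}$. The $\xi_n$ are martingale differences with variance at most $c^2/4$. The last term therefore has mean zero and mean absolute value at most $1/(2\sqrt N)$.

**Step 4: Choice of the block length.** Let $v=(\eta_N/c)^{1/3}>0$. If $v\ge1$, both claims are trivial because $A_N(c)\le N$. Otherwise, take $\ell=\lceil1/v\rceil\le2/v$. Then

$$
\frac1\ell+\sqrt{\frac{\ell\eta_N}{c}}\le(1+\sqrt2)\,v\le\frac52v.
$$

Substituting into (33) proves (18) and (19). ∎

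### F. Proof of Theorem 6

**Step 1: Upper bound.** If $\limsup_n\beta_n\le\beta$, then $\limsup_N\eta_N\le2\beta$. Theorem 5 gives $\rho(c,\beta)\le1/c+4(\beta/c)^{1/3}$. Theorem 2 gives $\rho(c,\beta)\le1/(2\sqrt c-1)\le c^{-1/2}$. Together, these imply the upper bound in (20).

**Step 2: A stable parity predictor.** Suppose that $\beta>0$, and set

$$
p=\frac12\min\Big\{\Big(\frac\beta c\Big)^{1/3},\frac1{\sqrt c}\Big\}\le\frac12,\qquad\varepsilon=cp^2\le\frac14.
$$

For i.i.d. Bernoulli observations with parameter $p$, define

$$
E_n=\begin{cases}1-\varepsilon+\varepsilon\,nZ_n/K_n,&K_n\text{ odd},\\ 1,&K_n\text{ even}.\end{cases}
$$

This is a conformal e-predictor satisfying (1) with equality.

For $n\ge2$, replace $Z_1$ with an independent copy $Z'_1$. If $Z_1=Z'_1$, nothing changes. Otherwise, exactly one of the two counts is odd, and it is at least $Z_2+\cdots+Z_n$. With the convention $0/0=0$, it follows that

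$$
|E_n-E'_n|\le\varepsilon\,\mathbb 1\{Z_1\ne Z'_1\}\Big(1+\frac{nZ_n}{Z_2+\cdots+Z_n}\Big).
$$

The fraction is independent of $(Z_1,Z'_1)$, and by symmetry its mean is at most $n/(n-1)\le2$. Since $\mathbb P(Z_1\ne Z'_1)\le2p$, we obtain $\beta_n\le6\varepsilon p=6cp^3\le\beta$.

**Step 3: Lower bound.** Use the intervals $\mathcal I_j$ of Appendix C with $d=\lfloor1/p\rfloor+1$. On each of them, the first $d-1$ e-variables equal one, and the last tends almost surely to $1-\varepsilon+\varepsilon/p$. The SR statistic therefore tends to

$$
d\Big(1-\varepsilon+\frac\varepsilon p\Big)\ge dcp>c.
$$

By (25) and Fatou's lemma,

$$
\rho(c,\beta)\ge\frac p2(1-p)^{1/p}\ge\frac p8=\frac1{16}\min\Big\{\Big(\frac\beta c\Big)^{1/3},\frac1{\sqrt c}\Big\},
$$

where we used $(1-p)^{1/p}\ge1/4$ for $p\le1/2$. The resulting bound on $\rho(c,\beta)$ is trivial when $\beta=0$.

Finally, the constant predictor $E_n=1$ has $\beta_n=0$ and raises an alarm every $\lceil c\rceil$ steps. Hence $\rho(c,\beta)\ge1/(2c)$. Combining the two lower bounds gives $\Psi(c,\beta)\le18\,\rho(c,\beta)$. ∎
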